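\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\M}{\mathbf M}
\newcommand{\Sm}{\mathbf S}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ua}{\mathsf{u_a}}
\newcommand{\ub}{\mathsf{u_b}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\fm}{\mathfrak m}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Complexity of flux--corrected optimality systems]{PPAD--completeness of flux--corrected optimality systems for a parabolic convection--diffusion equation with finitely many actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

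\begin{abstract}
We study the nonlinear system that arises when the optimality conditions of a box--constrained linear--quadratic control problem for a convection--diffusion equation are discretized with flux limiters and the backward Euler method. The mesh is uniform and the coefficients are constant. The input consists of the source, the target and finitely many actuators. Although the control problem is strictly convex, we prove that approximately solving the discrete system is PPAD--complete. This holds for every lumped--mass scheme that satisfies the maximum principle and has a local, Lipschitz, piecewise rational flux which respects scaling and shifts and is exact and differentiable at a linear function. The Courant number $k/h$ and the ratio $\mu/h$ of diffusion to mesh size are fixed and sufficiently small. We prove the same for an algebraic flux correction scheme with limited consistent mass, in that case also for fixed $\mu$ and small fixed $k/h^2$. The hard instances vary on the mesh scale, and their magnitude and inverse tolerance are polynomial in $1/h$. In the same regimes the system can have $2^{1/h}$ solutions. For lumped algebraic flux correction with $\mu/h$ large, the solution is unique and a damped iteration converges at a mesh--independent rate.
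\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(0,1)^2$. Given actuators $g_1,\dots,g_m\in H^1_0(\Omega)$, put $Bu=\sum_\alpha u_\alpha g_\alpha$. We are concerned with the problem
\begin{equation}\label{ocp}
\min\ \frac12\int_0^T\big(\|y-y_d\|_{L^2}^2+\lambda|u|^2\big)\,dt,\qquad u(t)\in[\ua,\ub]^m,
\end{equation}
where the state solves
\begin{equation}\label{pde}
y_t-\mu\Delta y+\mathbf b\cdot\nabla y+\sigma y=Bu+G,\qquad y|_{\partial\Omega}=0,\qquad y(0)=0.
\end{equation}
The constants $T,\lambda>0$, $\sigma\ge0$, $\ua<\ub$ and $\mathbf b=(b_1,b_2)$, with $b_1\ne0$, are rational and fixed throughout.

For small $\mu>0$ one wants a discretization that obeys the maximum principle. By Godunov's theorem \cite{God}, a linear transport scheme with this property has order at most one. Flux limiters \cite{vL,Zal}, and their finite element form, algebraic flux correction (AFC) \cite{KT,BJK17,BJK24}, avoid this barrier by being nonlinear. AFC was applied to elliptic control problems by Baumgartner \cite{Bau} and to \eqref{ocp}--\eqref{pde} by Pervolianakis \cite{Per}, whose scheme is our starting point.

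The price is a nonlinear algebraic system. For a single equation, existence follows from Brouwer's theorem \cite{BJK16}. Uniqueness is known under a coercivity condition \cite{Loh} and for small time steps \cite{JKK}, and solvers have been compared experimentally \cite{JPAK}. For the coupled optimality system, \cite[Section 4]{Per} proposes a fixed point iteration. Its analysis requires $C_\mu(k+h)^2/k<1$, where $k$ is the time step, $h$ is the mesh size and $C_\mu$ grows like a negative power of $\mu$. This leaves open whether the system is uniquely and efficiently solvable when $\mu\ll h$, the regime for which limiters are intended. We show that in general it is not uniquely solvable, and that solving it is as hard as finding a Brouwer fixed point.

\subsection{Optimality conditions}
The unique solution of \eqref{ocp}--\eqref{pde} is characterized by \eqref{pde} and
\begin{equation}\label{adj}
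-p_t-\mu\Delta p-\mathbf b\cdot\nabla p+\sigma p=y-y_d,\qquad p|_{\partial\Omega}=0,\qquad p(T)=0,\qquad u=\Pi(-\lambda^{-1}B^*p),
\end{equation}
where $\Pi$ is the projection onto $[\ua,\ub]^m$. In the optimize--then--discretize approach, each of the two differential equations is given its own stabilization, see \cite{CH,Per}.

\subsection{Finite element method}
We divide $\Omega$ into squares of side $h$ and cut them along the direction $(1,1)$. The nodes are indexed by $i\in\Z^2$, and $j\sim i$ means $j-i\in\{\pm e_1,\pm e_2,\pm(e_1+e_2)\}$. Let $S_h\subset H_0^1$ be the piecewise linear space, with nodal basis $\phi_i$. We identify its elements with their nodal vectors. The mass matrix is $h^2\M$, where
\[
(\M v)_i=\tfrac12v_i+\tfrac1{12}\sum_{j\sim i}v_j,\qquad \tfrac14I\le\M\le I,
\]
and the stiffness matrix $\Sm$ is the five--point Laplacian. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean product and norm, $\|\cdot\|$ for the maximum norm, and $(v\otimes w)z=v\langle w,z\rangle$. Lipschitz constants refer to the maximum norm unless stated otherwise. We take $g_\alpha\in S_h$, so that $(B^*v)_\alpha=h^2\langle v,\M g_\alpha\rangle$, and $\|B\|$ denotes the norm of $B:\mathbb R^m\to L^2$.

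\subsection{Contributions and outline of the paper}
PPAD is the class of search problems that reduce to finding an approximate Brouwer fixed point \cite{Pap}. Computing a Nash equilibrium is complete for it \cite{DGP}, and no polynomial algorithm is known for its complete problems.

If a linear scheme is used for \eqref{pde} and its transpose for \eqref{adj}, the discrete system is a strictly convex quadratic program. This is the case for first order upwinding. Our main result, Theorem \ref{main}, says that passing to second order while keeping the maximum principle makes the system PPAD--complete. It covers all lumped--mass schemes satisfying Assumption \ref{ass}, for small fixed $k/h$ and $\mu/h$. It also covers the scheme of \cite{Per} with its limited mass matrix. The parameter $\lambda$ may be arbitrarily large and $T$ arbitrarily small.

This is a worst--case result. The actuators are part of the input, and both they and the data vary on the mesh scale. We make no claim about fixed smooth data or about distributed control.

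Difficulties with linearizations of nonoscillatory schemes were identified by Thuburn and Haine \cite{TH}, and Holdaway and Kent \cite{HK} observed that such linearizations can grow. Gassner, Sv\"ard and Hindenlang \cite{GSH} traced a related instability of entropy--stable schemes to antidiffusion. Here we use antidiffusion to build a one--way connection, through which one control acts on another with almost no reaction. In \eqref{ocp} the symmetry of the Hessian forbids this. From such connections we assemble a variant of the threshold games of Papadimitriou and Peng \cite{PP}, and we obtain hardness from the \textsc{Pure--Circuit} problem \cite{DFHM}.

Section \ref{s:afc} describes the class of schemes. Section \ref{s:full} states the discrete problem and the main theorem. The one--way connections are constructed in Section \ref{s:lin}. Section \ref{s:hard} proves the main theorem and treats large $\mu/h$.

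\section{Algebraic flux correction}\label{s:afc}

\subsection{Assumptions on the scheme}
Let $F=(F_1,F_2)$ be a function of the values $(v_j)_{|j|_\infty\le R}$, $R\ge1$, and let $F(v)_i$ be its value at $v_{i+\cdot}$. We approximate $h\,\mathbf b\cdot\nabla v$ by the conservative operator
\[
A(v)_i=\sum_{s=1,2}\big(F_s(v)_i-F_s(v)_{i-e_s}\big).
\]
Let $\ell$ be the linear grid function $\ell_i=i_1$.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $F$ is Lipschitz. It is a rational function on each of finitely many semialgebraic pieces, and all coefficients are rational.
\item $F(tv+c)=tF(v)+c\,\mathbf b$ for all $t\ge0$ and all constants $c$.
\item $A(v)_i\ge0$ if $v_i=\max v$, and $A(v)_i\le0$ if $v_i=\min v$.
\item $F_1$ is differentiable at $\ell$, and $F_1(\ell)_0=b_1/2$.
\end{enumerate}
Within a bounded number of cells from $\partial\Omega$, $A$ may be replaced by finitely many other local formulas with properties (1) and (3).
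\end{assumption}

Condition (4) expresses second order accuracy, since the numerical viscosity on smooth increasing functions of $x_1$ is $h(b_1/2-F_1(\ell)_0)$. Coordinatewise MUSCL fluxes with van Leer's limiter or the monotonized central limiter satisfy the assumption. Minmod and superbee are not differentiable at $\ell$ and are not covered.

\subsection{Correction factors}
We recall the limiter of \cite{BJK17} as it is used on this mesh in \cite{Per}. Let $c_{ij}\ge0$ depend only on $\pm(j-i)$, and let $q=\sum_{j\sim i}c_{ij}$. For grid functions $\delta$ and $v$ put
\[
\mathsf P_i^\pm=\sum_{j\sim i}c_{ij}\big(\pm(\delta_i-\delta_j)\big)_+,\qquad
\mathsf Q_i^\pm=q\max_{j\sim i}\big(\pm(v_j-v_i)\big)_+,\qquad
\mathsf R_i^\pm=\min\{1,\mathsf Q_i^\pm/\mathsf P_i^\pm\},
\]
with $\mathsf R_i^\pm=1$ if $\mathsf P_i^\pm=0$ or if $i$ is a boundary node. For $\delta_i>\delta_j$ let $\mathsf a_{ij}=\mathsf a_{ji}=\min\{\mathsf R_i^+,\mathsf R_j^-\}$. Then
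\begin{equation}\label{Z}
Z^c(\delta,v)_i:=\sum_{j\sim i}\mathsf a_{ij}c_{ij}(\delta_i-\delta_j)\in\big[-\min\{\mathsf P_i^-,\mathsf Q_i^-\},\ \min\{\mathsf P_i^+,\mathsf Q_i^+\}\big].
\end{equation}
We write $Z$ for the mass correction, which has $c_{ij}=1/12$ and $q=1/2$. With $\tau_{ij}=h^{-1}(\mathbf b\cdot\nabla\phi_j,\phi_i)=-\tau_{ji}$, the AFC operator is
\begin{equation}\label{afc}
A(v)_i=\sum_{j\sim i}(|\tau_{ij}|-\tau_{ij})(v_i-v_j)-Z^{|\tau|}(v,v)_i.
\end{equation}

\begin{lemma}
$Z^c$ is Lipschitz, and \eqref{afc} satisfies Assumption \ref{ass}.
\end{lemma}
\begin{proof}
The function $x\min\{1,\mathsf Q/\mathsf P\}$ has bounded partial derivatives on $0\le x\le\mathsf P$, $\mathsf Q\ge0$, which gives the Lipschitz property. The flux from $i$ to $j$ is $\tau_{ij}(v_i+v_j)+(1-\mathsf a_{ij})|\tau_{ij}|(v_i-v_j)$. We obtain $F$ by routing each diagonal flux along a horizontal and then a vertical edge. For $j=e_1,e_2,e_1+e_2$, the number $6\tau_{0j}$ equals $2b_1-b_2$, $2b_2-b_1$, $b_1+b_2$. This gives (1) and (2), and \eqref{Z} gives (3). At $v=\ell$ we have $\mathsf P_i^\pm\le q/2$ and $\mathsf Q_i^\pm=q$. Hence all factors equal one near $\ell$, and (4) follows.
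\end{proof}

\subsection{Auxiliary results}
A \emph{pattern} of period $p>2R$ is a function $V=t\ell+w$ on $\Z^2$, where $w$ is $p$--periodic in both directions. It is \emph{regular} if $F$ is smooth near the stencil values of $V$ at every node. Up to constants, there are only finitely many such stencil values. By (1) and (2), the regular patterns of period $p$ form an open set of full measure. We write $\mean$ for the average over a period, and put
\[
\Gamma(v)_i=\tfrac12b_1(v_i+v_{i+e_1})-F_1(v)_i,\qquad \Phi(V)=\mean\Gamma(V),\qquad D(V)=\mean\big(\Gamma'(V)\ell\big).
\]
The diffusive flux $\Gamma$ is positively homogeneous and is unchanged by adding constants. For regular $V$, the number $D(V)$ is the mean viscosity of the scheme linearized at $V$.

\begin{lemma}\label{neg}
For every $p>2R$ there are regular rational patterns $V,\widetilde V$ of period $p$ with $D(V)<0$ and $D(\widetilde V)\ne D(V)$.
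\end{lemma}
\begin{proof}
Let $v_i=0$ for $i_1\le0$ and $v_i=1$ for $i_1\ge1$. Then $F_1(v)_i=\varphi(i_1)$, where $\varphi=0$ far to the left and $\varphi=b_1$ far to the right, and $A(v)_i=\varphi(i_1)-\varphi(i_1-1)$. Every node is a maximum or a minimum of $v$. So (3) gives $\varphi(n)\le0$ for $n\le0$ and $\varphi(n)\le b_1$ for $n\ge0$. Thus $\Gamma(v)\ge0$ everywhere, and $\Gamma(v)_i\ge|b_1|/2$ for $i_1=0$. A stencil meets at most one step of the staircase $\lfloor i_1/p\rfloor$, so this pattern has $\Phi>0$.

By continuity and Fubini's theorem, there is a pattern $W=t_0\ell+w$ with $\Phi(W)>0$ such that $W+t\ell$ is regular for almost every $t$. By (4) we have $\Gamma(\ell)=0$, and therefore
\[
\Phi(W+t\ell)=(t_0+t)\,\Phi\Big(\ell+\frac{w}{t_0+t}\Big)\longrightarrow\mean\big(\Gamma'(\ell)w\big)=0\qquad(t\to\infty),
\]
because $\Gamma'(\ell)$ is a convolution that annihilates constants. The Lipschitz function $t\mapsto\Phi(W+t\ell)$ is thus positive at $0$ and tends to zero. Its derivative $D(W+t\ell)$ is negative on a set of positive measure and is not almost everywhere constant. Since $D$ is continuous on regular patterns, the two patterns can be taken rational.
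\end{proof}

Let $\widehat A$ satisfy Assumption \ref{ass} with velocity $-\mathbf b$. Fix a period $p$ that is admissible for both operators. Let $V,\widetilde V$ be as in Lemma \ref{neg}, and let $\widehat V$ be a pattern of negative viscosity $\widehat D$ for $\widehat A$. With $\iota=\sqrt{-1}$ and $\mathbf e_\xi(i)=e^{\iota\xi i_1}$, define the growth rate
\[
\gamma(\xi)=-\operatorname{Re}\,\mean\Big(\mathbf e_{-\xi}\,\big(A'(V)+\widehat A'(\widehat V)\big)\mathbf e_\xi\Big).
\]

\begin{lemma}\label{scatter}
There are a regular rational pattern $X$ of some period $2\pi/\omega$ and a frequency $\xi_1\in(0,\omega/2)$ such that, with $\xi_2=\xi_1+\omega$,
\[
\gamma(\xi_2)>\max\{0,\gamma(\xi_1)\},\qquad J:=\mean\big(\mathbf e_{-\xi_2}\,A'(X)\mathbf e_{\xi_1}\big)\ne0.
\]
\end{lemma}
\begin{proof}
For a regular pattern $W$ we have $\Gamma'(W)\mathbf e_\xi=\mathbf e_\xi\,(\iota\xi\,\Gamma'(W)\ell+O(\xi^2))$. The flux $F_2$ contributes to neither mean, as the exponentials do not depend on $i_2$. Summation by parts gives
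\[
\mean(\mathbf e_{-\xi}A'(V)\mathbf e_\xi)=\iota b_1\sin\xi-(1-e^{-\iota\xi})\big(\iota\xi D(V)+O(\xi^2)\big).
\]
Hence $\gamma(\xi)=(|D(V)|+|\widehat D|)\xi^2+O(|\xi|^3)$.

Let $p_*$ be a large multiple of $2p$ and $\omega=2\pi/p_*$, so that $\gamma(\omega)>0$. Take the $p_*$--periodic function that equals $V$ for $0\le i_1<p_*/2$ and $\widetilde V$ for $p_*/2\le i_1<p_*$. Let $X$ be a sufficiently close regular rational pattern. The function $\Gamma'(X)\ell$ is bounded independently of $p_*$, and the seams occupy a fraction $O(1/p_*)$ of the nodes. Therefore
\[
d_*:=\mean\big(\mathbf e_{-\omega}\Gamma'(X)\ell\big)=\frac{D(V)-D(\widetilde V)}{\pi\iota}+O(1/p_*)\ne0.
\]
Now $J=-(1-e^{-\iota\xi_2})(\iota\xi_1d_*+O(\xi_1^2))$, and both assertions hold for small $\xi_1>0$, which we take rational.
\end{proof}

\section{Fully--discrete scheme}\label{s:full}

Let $N=T/k$ be an integer and $\kappa\in\{0,1\}$. One backward Euler step is described by
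\[
E(v,v^-)=v-v^--\kappa Z(v-v^-,v)+\cA(v),\qquad \cA(v)=\frac khA(v)+\frac{k\mu}{h^2}\Sm v+k\sigma v.
\]
We define $\widehat E$ and $\widehat\cA$ in the same way from $\widehat A$. For $G^n,y_d^n\in S_h$, the discrete optimality system is
\begin{align}
E(Y^n,Y^{n-1})&=k\M(BU^n+G^n),& Y^0&=0,\label{st}\\
\widehat E(P^{n-1},P^n)&=k\M(Y^n-y_d^n),& P^N&=0,\label{co}\\
U^n&=\Pi(-\lambda^{-1}B^*P^{n-1}),& n&=1,\dots,N.\label{ct}
\end{align}
An \emph{$\varepsilon$--solution} is a triple with $U^n\in[\ua,\ub]^m$ whose residuals are at most $\varepsilon$ in the maximum norm. We consider two cases. In both, $\nu$ and $\eta$ are fixed positive rationals, and $\nu_0>0$ depends only on $A$ and $\widehat A$.
\begin{itemize}
\item[(L)] \emph{Lumped mass.} Here $\kappa=0$, and $A,\widehat A$ satisfy Assumption \ref{ass} with velocities $\mathbf b,-\mathbf b$. Moreover $k=\nu h$ and $\mu=\eta h$, with $\nu,\eta\le\nu_0$.
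\item[(C)] \emph{Corrected mass.} Here $\kappa=1$, and $A,\widehat A$ are given by \eqref{afc} with velocities $\mathbf b,-\mathbf b$. This is the scheme of \cite{Per}. Either $k$ and $\mu$ are as in (L), or $\mu$ is a fixed rational and $k=\nu h^2$ with $\nu\mu\le\nu_0$.
\end{itemize}
Throughout, $h$ is below a fixed small bound. By decreasing $\nu_0$ and this bound we can make the Lipschitz constants of $\cA$ and $\widehat\cA$ as small as we wish, and we always take them at most $1/12$. In case (L), each time step of \eqref{st} or \eqref{co} is then solved by a contraction. The constants $c,C>0$ do not depend on $h$ or on the data.

\begin{theorem}\label{main}
In each of the cases (L) and (C), there is a constant $C$ for which the following statements hold.
\begin{enumerate}
\item Given $h$, $\varepsilon>0$ and the rational nodal values of $g_1,\dots,g_m$, $G^n$ and $y_d^n$, finding an $\varepsilon$--solution of \eqref{st}--\eqref{ct} is PPAD--complete. It remains so when $\varepsilon=h^C$ and
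\begin{equation}\label{size}
g_\alpha\ge0,\qquad \|B\|\le1,\qquad m\le2/h,\qquad \|G^n\|+\|y_d^n\|\le h^{-C}.
\end{equation}
\item For every sufficiently small $h$ there is an instance satisfying \eqref{size} with at least $2^{1/h}$ exact solutions, whose controls differ pairwise by $\ub-\ua$ in the maximum norm.
\end{enumerate}
\end{theorem}

Thus, unless every problem in PPAD can be solved in polynomial time, no solver runs in time polynomial in the number of unknowns, the magnitude and length of the data, and $1/\varepsilon$. The proof is completed in Section \ref{s:hard}. We begin with the maximum principle. Maxima and minima include the zero boundary values.

\begin{lemma}\label{dmp}
For given $v^-$ and $r$, the equation $E(v,v^-)=r$ has a solution. With $w=v^-+r$, every solution satisfies
\[
\min w\le v_i\le\max w,\qquad 2v_i\ge w_i+\min w.
\]
The same holds for $\widehat E$. Moreover, finding an $\varepsilon$--solution of \eqref{st}--\eqref{ct} is in PPAD.
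\end{lemma}
\begin{proof}
Put $\mathcal N(v)=E(v,v^-)-v+v^-$. If $v_i$ is raised to $\max v$, then $\cA(v)_i$ becomes nonnegative. Hence $\cA(v)_i\ge-\frac12(\max v-v_i)$. By \eqref{Z}, the same lower bound holds for $-\kappa Z_i$. The minimum is treated symmetrically, and we obtain
\begin{equation}\label{led}
\min v\le v_i-\mathcal N(v)_i\le\max v.
\end{equation}
The equation reads $v=\frac12(w+v-\mathcal N(v))$. The stated bounds follow from this and \eqref{led}. The right--hand side maps each ball $\|v\|\le\varrho$ with $\varrho\ge\|w\|$ into itself, so Brouwer's theorem gives a solution.

Apply these maps simultaneously to all $Y^n$ and $P^{n-1}$, and apply the right--hand side of \eqref{ct} to $U^n$. Choose the radii successively, first for $Y^1,\dots,Y^N$ and then for $P^{N-1},\dots,P^0$. This yields a self--map of a box, whose $\varepsilon/2$--approximate fixed points are $\varepsilon$--solutions. It can be evaluated exactly in polynomial time, and its Lipschitz constant and the radii have polynomial bit length. For such maps, finding a point that is moved by at most a given amount is in PPAD, see \cite{Pap} and \cite[Proposition 2.2]{EY}.
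\end{proof}

\section{The linearized scheme}\label{s:lin}

In this section we work on $\Z^2$ unless stated otherwise. A \emph{track} of length $L$ consists of grid functions $V^0,\dots,V^L$ and $\widehat V^0,\dots,\widehat V^L$, with $V^0=\widehat V^L=0$, such that $E$ is smooth near each $(V^n,V^{n-1})$ and $\widehat E$ is smooth near each $(\widehat V^{n-1},\widehat V^n)$. At these points we set
\[
\cS_n=(\partial_vE)^{-1},\qquad \cT_n=-\cS_n\partial_{v^-}E,\qquad \widehat\cS_n=(\partial_v\widehat E)^{-1},\qquad \widehat\cT_n=-\widehat\cS_n\partial_{v^-}\widehat E.
\]
Suppose that a source $f$ acts in the first time step. The response of the linearized co--state at level $0$, tested with $\hat f$, is $h^2k^2$ times
\begin{equation}\label{loop}
\fm(f,\hat f)=\sum_{n=1}^L\big\langle\widehat\cT_1\cdots\widehat\cT_{n-1}\widehat\cS_n\M\,\cT_n\cdots\cT_2\cS_1\M f,\ \M\hat f\big\rangle.
\end{equation}

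\begin{proposition}\label{wire}
In both cases, for every sufficiently large $L$ one can compute, in time polynomial in $e^L$ and $1/h$, the following objects: at most five tracks with forms $\fm_j$, rational profiles $0\le f_j,\hat f_j\le1$ supported in $|i|_\infty\le L^4$, and a rational $K\in[e^{cL},e^{CL}]$, such that
\begin{equation}\label{oneway}
\Big|\sum_j\fm_j(f_j,\hat f_j)-K\Big|+\Big|\sum_j\fm_j(\hat f_j,f_j)\Big|+\Big|\sum_j\fm_j(f_j,f_j)\Big|+\Big|\sum_j\fm_j(\hat f_j,\hat f_j)\Big|\le\frac K{100}.
\end{equation}
The functions in the tracks are multiples, by factors in $[1,e^{CL}]$, of members of a fixed finite family.
\end{proposition}

We call such a collection a \emph{wire}.

\subsection{Lumped mass}
The pattern $X$ converts the frequency $\xi_1$ into the more strongly amplified frequency $\xi_2$. Averaging over translations will make the remaining steps accessible to Fourier analysis.

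\begin{proof}[Proof of Proposition \ref{wire} in case (L)]
Take $V^1=X$. Choose $V^2,\dots,V^L$ uniformly at random among the $p^2$ translates of $V$, and $\widehat V^0,\dots,\widehat V^{L-1}$ among those of $\widehat V$, all independently. Here $\cT_n=\cS_n=(I+\cA'(V^n))^{-1}$. The expectations of $\cS_n$ for $n\ge2$ and of $\widehat\cS_n$ are convolutions with exponentially decaying kernels. Let $s$ and $\hat s$ be their symbols, let $\rho=s\hat s$, and let $\mathsf m\in[\frac14,1]$ be the symbol of $\M$. We abbreviate the frequency $(\xi,0)$ to $\xi$.

The Neumann series gives
\[
|\rho(\xi)|=1+\nu\gamma(\xi)+O\big(\nu(\nu+\eta+h)\big),\qquad \rho(0)=(1+k\sigma)^{-2}.
\]
The function $\cS_1\M\mathbf e_\xi$ is a finite sum of exponentials with frequencies in $\xi+\omega\Z^2$. For $\xi=\xi_1$, the coefficient of $\mathbf e_{\xi_2}$ is $c_*=-\nu\,\mathsf m(\xi_1)(J+O(\nu))$. By Lemma \ref{scatter} we can fix $\nu_0$ so that, for small $h$,
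\[
|c_*|\ge c,\qquad r_2:=|\rho(\xi_2)|\ge(1+c)\,r_1,\qquad\text{where } r_1:=\max\{1,|\rho(\xi_1)|\}.
\]
From now on the constants may depend on $\nu$. By independence,
\[
\mathbb E\,\fm(f,\hat f)=\langle\cS_1\M f,\mathcal K^*\hat f\rangle,\qquad\text{where $\mathcal K$ has the symbol }\ \Psi=\mathsf m^2\hat s\sum_{n=0}^{L-1}\rho^n.
\]
Summing the geometric series shows that $c\,r_2^L\le|\Psi(\xi_2)|\le Cr_2^L$ for large $L$.

Let $\chi\ge0$ be the binomial kernel with symbol $(\cos(\vartheta_1/2)\cos(\vartheta_2/2))^{2L^4}$. It is supported in $|i|_\infty\le L^4$ and has sum one. Its symbol is at most $e^{-L^4|\vartheta|^2/4}$ on $[-\pi,\pi]^2$, and $\|\chi\|_2^2\ge cL^{-4}$. The gradients of $s,\hat s,\mathsf m$ are bounded, so
\[
|\Psi(\xi_2+\vartheta)-\Psi(\xi_2)|\le CL|\vartheta|\,r_2^Le^{CL|\vartheta|},\qquad |\Psi(\xi+\vartheta)|\le CL\,r_1^Le^{CL|\vartheta|}\quad(\xi=0,\pm\xi_1).
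\]
By Plancherel's theorem,
\begin{equation}\label{packets}
\big\|(\mathcal K^*-\overline{\Psi(\xi_2)})(\chi\mathbf e_{\xi_2})\big\|_2\le \frac CL\,r_2^L\|\chi\|_2,\qquad
\|\mathcal K^*(\chi\mathbf e_\xi)\|_2\le CL\,r_1^L\|\chi\|_2\quad(\xi=0,\pm\xi_1).
\end{equation}
In the same way $\|\chi(\cdot+j)-\chi\|_2\le C|j|L^{-2}\|\chi\|_2$. Since the kernel of $\cS_1\M$ decays exponentially, it follows that
\[
\|\cS_1\M(\chi\mathbf e_\xi)-\chi\,\cS_1\M\mathbf e_\xi\|_2\le CL^{-2}\|\chi\|_2.
\]
Finally, the products of $\chi$ with two different fixed exponentials have inner product $o(\|\chi\|_2^2)$ as $L\to\infty$.

Now set
\[
f=\tfrac12\chi\,\big(1+\cos(\xi_1i_1)\big),\qquad \hat f=\tfrac1{2L}\chi\,\big(1+\cos(\xi_2i_1+\varphi)\big).
\]
Since $0<\xi_1<\omega/2$, the frequency $\xi_2$ lies neither in $\omega\Z$ nor in $-\xi_1+\omega\Z$. The preceding estimates therefore give
\[
\mathbb E\,\fm(f,\hat f)=\frac{\|\chi\|_2^2}{8L}\Big(\operatorname{Re}\big(c_*\Psi(\xi_2)e^{-\iota\varphi}\big)+o(r_2^L)\Big).
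\]
For one $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$, this number, which we call $K$, is at least $cL^{-1}r_2^L\|\chi\|_2^2$. By \eqref{packets},
\[
|\mathbb E\,\fm(\hat f,\hat f)|\le CK/L,\qquad |\mathbb E\,\fm(f,f)|+|\mathbb E\,\fm(\hat f,f)|\le CL^2(r_1/r_2)^LK.
\]
Both bounds are $o(K)$. By Carath\'eodory's theorem in $\mathbb R^4$, the vector of these four expectations is a convex combination of the vectors of five tracks. Multiplying $f$ and $\hat f$ by the square roots of the weights gives \eqref{oneway}, with $o(K)$ on the right.

There are at most $p^{4L}$ tracks, and each form has norm at most $e^{CL}$. We can enumerate the tracks, evaluate their vectors by truncated Neumann series, and find the five weights as a basic solution of a linear program. Working with $O(L)$ binary digits, and rounding $K$ and the profiles accordingly, preserves \eqref{oneway}.
\end{proof}

\subsection{Corrected mass}
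Call a node a \emph{peak}, a \emph{level node} or a \emph{pit} according as $i_1+i_2\equiv0,1,2\pmod3$, and give it the value $1$, $0$ or $-1$, respectively. Adjacent nodes have different types, and so do opposite neighbours of a node. A \emph{star} consists of a peak, labelled $0$, and its three level neighbours, the \emph{leaves}, labelled $1,2,3$. The node $0$ is called the \emph{centre} and no longer counts as a peak.

Let $\theta>0$ be a small rational. For two different leaves $j,l$, define $W^{jl}$ by changing the values on the star to $0$ at the centre, $-\theta$ at $j$, $2\theta$ at $l$ and $\theta$ at the third leaf. We use the same notation on the mesh, with zero boundary values and with several stars, at distance at least $10$ from each other and from the boundary. We take $\nu_0$ and $h$ so small that $\cA$ and $\widehat\cA$ have Lipschitz constants at most $\theta^2$.

Now a time step need not be a contraction, so we have to locate all of its solutions.

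\begin{lemma}\label{rigid}
Let $V=W^{jl}$, and let $V^-$ be $0$ or $\theta W^{j'l'}$. If $\theta$ is small, then near $(V,V^-)$ the map $E$ is smooth and $Z(v-v^-,v)$ has Lipschitz constant at most $2/3$ in each of $v$ and $v^-$. Moreover, for all $v$ and $v^-$ on the mesh,
\[
\Delta:=\|v^--V^-\|+\|E(v,v^-)-E(V,V^-)\|\le\theta\quad\Longrightarrow\quad\|v-V\|\le8\Delta.
\]
The same holds for $\widehat E$.
\end{lemma}
\begin{proof}
Put $\delta=v-v^-$. We first describe both limiters on a convex set $\|v-V\|+\|v^-\|\le C_1\theta$, where $C_1$ is any fixed constant. Peaks are strict local maxima of $v$ and $\delta$, and pits are strict local minima. So the limited fluxes vanish on all edges that meet them. A level node has a peak and a pit among its neighbours. Hence it has $\mathsf Q^\pm=q(1+O(\theta))$ and $\mathsf P^\pm\le q(\frac12+O(\theta))$, so that $\mathsf R^\pm=1$. At a centre,
\begin{equation}\label{centre}
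\mathsf R_0^-=1,\qquad \mathsf P_0^+=q(\tfrac12+O(\theta)),\qquad \mathsf R_0^+=\frac q{\mathsf P_0^+}\max_{s=1,2,3}(v_s-v_0)_+=O(\theta).
\end{equation}
Thus $Z$ consists of linear fluxes between level nodes and the boundary, and of the fluxes
\[
\tfrac1{12}\big(\mathsf R_0^+(\delta_0-\delta_s)_+-(\delta_s-\delta_0)_+\big)
\]
from leaf $s$ into the centre. Both factors of the product are $O(\theta)$ and Lipschitz. So the Lipschitz constants of $Z$ are at most $\frac12+O(\theta)\le\frac23$. At $(V,V^-)$ the differences along star edges are nonzero and the highest leaf is unique, which gives smoothness.

On this set the asserted inequality follows by subtracting the two values of $E$. It remains to show that $\Delta\le\theta$ implies $\|v-V\|=O(\theta)$. We have $E(V,V^-)=V+O(\theta)$, so Lemma \ref{dmp} gives $\|v\|\le1+O(\theta)$, and then
\[
v=V+Z(\delta,v)+O(\theta),\qquad \delta=v+O(\theta).
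\]
By \eqref{Z}, $-\frac12(1+v_i)-O(\theta)\le Z_i\le\frac12(1-v_i)+O(\theta)$. Hence $v_i\ge\frac13-O(\theta)$ at the peaks, and $v_i\le\frac13+O(\theta)$ at all other nodes. At a peak it follows that $\mathsf Q_i^+$ and $\mathsf P_i^-$ are $O(\theta)$. So $Z_i=O(\theta)$ and $v_i=1+O(\theta)$. The peak is therefore a strict local maximum of $v$ and $\delta$, and its fluxes vanish. Pits are treated in the same way. Let $\Delta_1$ be the maximum of $|\delta_i|$ over the level nodes and centres. Only star edges and edges to the boundary remain, so $|Z_i|\le\Delta_1/2$ at these nodes. Hence $\Delta_1\le\Delta_1/2+O(\theta)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{wire} in case (C)]
We use one star, at the origin, and one track. For $n\ge1$ let $\theta^nV^n$ be $W^{31}$ if $n=1$, and alternately $W^{12}$ and $W^{21}$ afterwards. For $n<L$ let $\theta^{L-n}\widehat V^n$ be alternately $W^{13}$ and $W^{31}$. By homogeneity, all derivatives are taken at pairs as in Lemma \ref{rigid}. Operator estimates below are in $\ell^2(\Z^2)$.

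By \eqref{centre}, at $W^{jl}$ the derivative of $E$ in the direction $(z,z^-)$ is
\[
(\mathbf N_j+O(\theta))(z-z^-)-\frac\theta6(\phi_0-\phi_j)(z_l-z_0)+O(\theta^2)z,\qquad
\mathbf N_j=I-\frac1{12}\sum_{s\ne j}(\phi_0-\phi_s)\otimes(\phi_0-\phi_s),
\]
where $s$ runs over the leaves. The eigenvalues of $\mathbf N_j$ are $1$, $\frac{11}{12}$ and $\frac34$, and
\[
w_j:=\mathbf N_j^{-1}(\phi_0-\phi_j)=\tfrac19(11\phi_0-\phi_1-\phi_2-\phi_3-8\phi_j).
\]
The operators of this step are therefore
\[
\cS=\mathbf N_j^{-1}+O(\theta),\qquad \cT=I+\frac\theta6\,w_j\otimes(\phi_l-\phi_0)+O(\theta^2).
\]
For $n\ge3$ the sequence $\cT_n$ has period two. The product over one period is
\[
I+\frac\theta6(\mathcal X+O(\theta)),\qquad \mathcal X=w_1\otimes(\phi_2-\phi_0)+w_2\otimes(\phi_1-\phi_0).
\]
The nonzero eigenvalues of $\mathcal X$ are those of $-\frac19\left(\begin{smallmatrix}12&20\\20&12\end{smallmatrix}\right)$, namely $\frac89$ and $-\frac{32}9$. The vector $d=\phi_1-\phi_2$ satisfies $\mathcal Xd=\mathcal X^*d=\frac89d$.

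Integrate the resolvent of $\mathcal X+O(\theta)$ over circles of radius $\frac1{10}$ about $\frac89$, $0$ and $-\frac{32}9$. This shows that the product has a simple real eigenvalue $\varrho^2=1+\frac4{27}\theta+O(\theta^2)$ with projection $\frac12d\otimes d+O(\theta)$, and that its $n$th power on the complementary invariant subspace has norm at most $C(1+\theta/60)^n$. Each single $\cT_n$ is $I+O(\theta)$, and $\mathbf N_3d=\frac{11}{12}d$. The co--state is treated likewise, with $\hat d=\phi_1-\phi_3$. For all $n$ beyond a bound depending on $\theta$, we obtain
\[
\cT_n\cdots\cT_2\cS_1=\varrho^n\big(\tfrac6{11}\,d\otimes d+O(\theta)\big),\qquad
\widehat\cT_1\cdots\widehat\cT_{n-1}=\hat\varrho^{\,n}\big(\tfrac12\,\hat d\otimes\hat d+O(\theta)\big),
\]
with $\varrho,\hat\varrho\ge1+\theta/20$.

On the star we have $\M d=d/2$. Since $\mathbf N_j^{-1}-I$ is supported on the star and has norm $\frac13$,
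\[
\langle\hat d,\mathbf N_j^{-1}\M d\rangle=\tfrac12\langle\mathbf N_j^{-1}\hat d,d\rangle\ge\tfrac12\big(1-\tfrac23\big)>0.
\]
So the leading terms in \eqref{loop} all have the same sign. For large $L$ we get, with $K'\in[e^{cL},e^{CL}]$,
\begin{equation}\label{rankone}
\fm(v,w)=K'\big(\langle d,\M v\rangle\langle\hat d,\M w\rangle+O(\theta)\|v\|_2\|w\|_2\big).
\end{equation}

Let $\phi_*$ be the basis function of the peak $(3,0)$. For each $W=W^{jl}$ we have $\langle W,\M\phi_*\rangle=\frac14$, while $\langle W,\M\phi_s\rangle=-\frac1{12}+O(\theta)$ at a leaf. Take $f=\phi_2+a\phi_*$ and $\hat f=\phi_3+\hat a\phi_*$, where $a,\hat a=\frac13+O(\theta)$ are determined by
\begin{equation}\label{orth}
\langle\widehat V^0,\M f\rangle=\langle\widehat V^0,\M\hat f\rangle=0.
\end{equation}
Then $\langle d,\M f\rangle=\langle\hat d,\M\hat f\rangle=-\frac12$ and $\langle d,\M\hat f\rangle=\langle\hat d,\M f\rangle=0$. For small fixed $\theta$, \eqref{rankone} gives \eqref{oneway}, with $K$ a rational approximation of $\fm(f,\hat f)$.
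\end{proof}

\section{Solvability of the nonlinear problem}\label{s:hard}

\subsection{An auxiliary problem}
Consider a directed graph without loops on $\{1,\dots,m\}$, in which each vertex meets at most three edges, together with thresholds $t_\alpha\in\{\frac14,\frac12,\frac34\}$. For $x\in[0,1]^m$ put
\[
\Sigma_\alpha(x)=\sum_{\beta\to\alpha}x_\beta-t_\alpha.
\]
We call $x$ an \emph{equilibrium} if $\Sigma_\alpha(x)\ge\frac1{20}$ implies $x_\alpha\le\frac1{20}$, and $\Sigma_\alpha(x)\le-\frac1{20}$ implies $x_\alpha\ge\frac{19}{20}$. The next lemma is essentially contained in \cite{PP,DFHM}.

\begin{lemma}\label{game}
Finding an equilibrium is PPAD--hard.
\end{lemma}
\begin{proof}
In \textsc{Pure--Circuit} every variable is the output of exactly one gate, and one seeks values in $\{0,1,\bot\}$ subject to the following rules. A NOT or NOR gate outputs $0$ if some input is $1$, and outputs $1$ if all inputs are $0$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if that lies in $\{0,1\}$. This problem is PPAD--complete even if the graph joining inputs to outputs has total degree at most three \cite[Corollary 2.3]{DFHM}.

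Read $x_\alpha\le\frac1{20}$ as $0$, $x_\alpha\ge\frac{19}{20}$ as $1$, and other values as $\bot$. A vertex with threshold $\frac12$ realizes NOT or NOR. For PURIFY, feed the input to two new vertices with thresholds $\frac14$ and $\frac34$, and follow each by a NOT. A Boolean input is then copied to both outputs. An input $\ge\frac12$ makes the first output $1$, and an input $\le\frac12$ makes the second output $0$.
\end{proof}

\subsection{Construction of the data}
Fix $L=O(|\log h|)$ so large that the gain $K$ of Proposition \ref{wire} satisfies
\begin{equation}\label{gain}
\mathfrak g:=h^2k^2K(\ub-\ua)\ge100\lambda\max\{|\ua|,|\ub|\}.
\end{equation}
Every quantity $e^{CL}$ is then bounded by a power of $1/h$. In this subsection and the next we shift the time index so that the final level is $L$. The initial level becomes $L-N<0$. For an admissible control $U$ we put $x=(U^1-\ua)/(\ub-\ua)\in[0,1]^m$.

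\begin{proposition}\label{embed}
Let $h$ be small. Given a graph as above with $m\le2/h$, one can compute in polynomial time an instance satisfying \eqref{size} and an admissible control $U_*$ with the following property for $\varepsilon=h^C$. If $U$ is admissible and $Y,P$ satisfy \eqref{st}--\eqref{co} with residuals at most $\varepsilon$, then
\begin{enumerate}
\item $\Pi(-\lambda^{-1}B^*P^{n-1})=U_*^n$ for all $n\ne1$;
\item if also $\|U^n-U_*^n\|\le\varepsilon$ for all $n\ne1$, then $|(B^*P^0)_\alpha-\mathfrak g\,\Sigma_\alpha(x)|\le\mathfrak g/25$ for all $\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use five parameters, each a fixed power of $h$. They are chosen in this order: $\epsilon_1$ small, $\Lambda$ large, $H$ large, $H_1$ large, $\varepsilon$ small.

\emph{Step 1: the actuators.} For each edge of the graph and each track of the wire, reserve a square box of radius $2L^4$ cells, centred at a peak. For each vertex $\alpha$, reserve a level node $i_\alpha$ outside the boxes. These objects can be kept at distance at least $10$ from each other and from the boundary, because they occupy $O(L^8/h)$ of the $h^{-2}$ cells. Start from $g_\alpha=\epsilon_1\phi_{i_\alpha}$. In the $j$th box of the edge $\beta\to\alpha$, add the translate of $f_j$ to $g_\beta$ and that of $\hat f_j$ to $g_\alpha$. Then $g_\alpha\ge0$ and $\|B\|^2\le\sum_\alpha\|g_\alpha\|_{L^2}^2\le ChL^8\le1$.

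\emph{Step 2: the data.} For $0\le n\le L$ let $Y_*^n$ and $\widetilde P^n$ equal $HV^n$ and $H\widehat V^n$ in each box, for the track of that box. Outside the boxes we extend them by zero in case (L), and by the same multiples of the values $1,0,-1$ in case (C). In particular $Y_*^0=\widetilde P^L=0$. Put $P_*^L=0$. For $n<L$ we obtain $P_*^n$ from $\widetilde P^n$ by changing the values at the nodes $i_\alpha$ so that
\[
(B^*P_*^0)_\alpha=-\mathfrak g\,t_\alpha,\qquad (B^*P_*^n)_\alpha=(B^*\widetilde P^n)_\alpha\pm\Lambda\quad(0<n<L).
\]
The sign is that of $(B^*\widetilde P^n)_\alpha$, so that $|(B^*P_*^n)_\alpha|\ge\Lambda$. In case (C) we have $B^*\widetilde P^0=0$, by \eqref{orth} and since $\M\widetilde P^0$ vanishes at $i_\alpha$. In that case the changes are therefore bounded independently of $H$.

Let $U_*^n=\ua$ in every component for $n\le1$, and $U_*^n=\Pi(-\lambda^{-1}B^*P_*^{n-1})$ for $n\ge2$. For $1\le n\le L$, define $G^n$ and $y_d^n$ by requiring that $(Y_*,P_*,U_*)$ satisfy \eqref{st}--\eqref{co} exactly. For $n\le0$, put $G^n=-BU_*^n$, and put $y_d^n=-H_1$ at all interior nodes. These data are rational, computable in polynomial time, and bounded by a power of $1/h$.

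\emph{Step 3: the levels $n\le0$.} By Lemma \ref{dmp}, all $\|Y^n\|$, and $\|P^n\|$ for $n\ge0$, are bounded by a power $H_0$ of $1/h$ that does not depend on $H_1$. For $n\le0$ and large $H_1$, the right--hand side of \eqref{co}, including the residual, is at least $kH_1/4$. Backward induction with Lemma \ref{dmp} gives $P^{n-1}\ge-H_0$, and then
\[
P_i^{n-1}\ge kH_1/8-H_0\qquad\text{at all interior nodes},\quad n\le0.
\]
Since $g_\alpha\ge\epsilon_1\phi_{i_\alpha}$, assertion (1) holds for $n\le0$ when $H_1$ is large.

In case (C) we shall also need a bound on $Y^0$ that is independent of $H$. Lemma \ref{dmp} gives $\|Y^0\|\le C$ for every admissible $U$, and $\|Y^0\|\le CN\varepsilon$ under the hypothesis of (2).

\emph{Step 4: the levels $n\ge2$.} Put $z^n=Y^n-Y_*^n$ and $\zeta^n=P^n-P_*^n$. In case (C), apply Lemma \ref{rigid} after rescaling, first forward to $Y$ and then backward to $P$. For large $H$, it shows that $\|Y^n-Y_*^n\|$ and $\|P^n-\widetilde P^n\|$ are bounded by a power of $1/h$ that does not depend on $H$. Hence the given functions and the starred ones all lie in the rescaled neighbourhoods where the Lipschitz bound of that lemma holds.

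In both cases, then, $E(v,v^-)-v+v^-$ is local and has Lipschitz constant at most $\frac34$ in each argument on the relevant set. The same is true for $\widehat E$. Subtracting the equations row by row gives, for $1\le n\le L$,
\begin{equation}\label{diff}
\begin{aligned}
(I-\mathbf R_n)z^n&=(I-\mathbf R_n')z^{n-1}+k\M B(U^n-U_*^n)+O(\varepsilon),\\
(I-\widehat{\mathbf R}_n)\zeta^{n-1}&=(I-\widehat{\mathbf R}_n')\zeta^n+k\M z^n+O(\varepsilon).
\end{aligned}
\end{equation}
The four matrices depend on the solution. They couple only nodes at bounded distance, and their maximum norms are at most $\frac34$. Indeed, the increment of a row in one argument is a multiple, of modulus at most $\frac34$, of the largest increment of that argument on the stencil. As $\zeta^L=0$, we conclude that
\begin{equation}\label{conf}
\|z^n\|+\|\zeta^n\|\le e^{CL},
\end{equation}
where $C$ does not depend on the five parameters. If $\Lambda$ is large, the term $B^*\zeta^{n-1}$ does not alter the projection for $n\ge2$. This completes the proof of (1).

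\emph{Step 5: the level $n=1$.} Consider a row whose stencil lies in a box. By homogeneity and \eqref{conf}, that row of $E$ or $\widehat E$ is smooth along the segment between the starred and the given arguments. In \eqref{diff} we may therefore use the mean of its derivative over this segment. This differs from the derivative on the track by at most $e^{CL}/H$.

Assume the hypothesis of (2). Solve \eqref{diff} and truncate every Neumann series after $L^2$ terms. The truncation changes $(B^*\zeta^0)_\alpha$ by at most $e^{CL}(3/4)^{L^2}$, and the same bound applies to the forms \eqref{loop}. The truncated expressions propagate values over $O(L^3)$ cells only. Hence the term belonging to a profile involves only rows and sources inside its own box. Replacing these rows by the derivatives on the track costs $e^{CL}/H$. The functions $\epsilon_1\phi_{i_\alpha}$ contribute at most $e^{CL}\epsilon_1$. The residuals, $z^0$ and the controls with $n\ge2$ contribute at most $e^{CL}N\varepsilon$. We choose the parameters so that these errors add up to at most $\mathfrak g/100$.

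Up to this error, $(B^*\zeta^0)_\alpha$ equals $\mathfrak g/K$ times
\[
\sum_{\beta\to\alpha}\sum_j\big(x_\beta\,\fm_j(f_j,\hat f_j)+x_\alpha\,\fm_j(\hat f_j,\hat f_j)\big)
+\sum_{\alpha\to\beta}\sum_j\big(x_\alpha\,\fm_j(f_j,f_j)+x_\beta\,\fm_j(\hat f_j,f_j)\big).
\]
By \eqref{oneway} and the degree bound, this sum is within $3K/100$ of $K\sum_{\beta\to\alpha}x_\beta$. Adding $(B^*P_*^0)_\alpha=-\mathfrak g\,t_\alpha$ proves (2).
\end{proof}

\subsection{Hardness and non--uniqueness}

\begin{proof}[Proof of Theorem \ref{main}]
Membership in PPAD is part of Lemma \ref{dmp}. For hardness, take a graph with $m$ vertices. Choose a small $h$ with $m\le2/h=O(m)$ and $T/k$ an integer, and construct the instance of Proposition \ref{embed}. Let $(Y,P,U)$ be an $\varepsilon$--solution. By part (1) of the proposition and \eqref{ct}, the hypothesis of part (2) holds. If $\Sigma_\alpha(x)\ge\frac1{20}$, then $(B^*P^0)_\alpha\ge\mathfrak g/100$. By \eqref{gain}, the projection in \eqref{ct} equals $\ua$, so $x_\alpha\le\varepsilon/(\ub-\ua)\le\frac1{20}$. In the same way, $\Sigma_\alpha(x)\le-\frac1{20}$ gives $x_\alpha\ge\frac{19}{20}$. Thus $x$ is an equilibrium, and Lemma \ref{game} proves the first assertion.

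For the second, take $1/h$ disjoint directed cycles of length two, with all thresholds $\frac12$. There are $2^{1/h}$ vectors $x\in\{0,1\}^m$ with exactly one entry $1$ in each cycle. For each of them, define $U^1$ by $x$ and put $U^n=U_*^n$ for $n\ne1$. By Lemma \ref{dmp}, the equations \eqref{st} and \eqref{co} have exact solutions. Since $\Sigma_\alpha(x)=\frac12-x_\alpha$, Proposition \ref{embed} and \eqref{gain} show that \eqref{ct} holds exactly at every level.
\end{proof}

\subsection{A fixed point scheme for dominant diffusion}
Finally, we show that an upper bound on $\mu/h$ is needed in case (L). The proof uses the duality argument of the error analysis in \cite{Per}.

\begin{proposition}\label{easy}
Let $\kappa=0$, let $A$ and $\widehat A$ be given by \eqref{afc}, and let $\|B\|\le1$. There is a constant $C_{\mathbf b}$, depending only on $\mathbf b$, such that \eqref{st}--\eqref{ct} has a unique solution for every $k$ whenever $\mu/h\ge C_{\mathbf b}(1+T/\sqrt\lambda)$. For a suitable $s=s(\lambda,T)>0$, the iteration
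\[
U^n\mapsto\Pi\big(U^n-s(\lambda U^n+B^*P^{n-1}(U))\big)
\]
is then a contraction, with a factor depending only on $\lambda$ and $T$.
\end{proposition}
\begin{proof}
Write $A=\mathbf T+\mathcal D$ and $\widehat A=\mathbf T^*+\widehat{\mathcal D}$, where $\mathbf T=(\tau_{ij})$ is skew--symmetric. The edge fluxes of $\mathcal D$ and $\widehat{\mathcal D}$ are Lipschitz functions of nearby differences. With $|v|_1^2=\langle\Sm v,v\rangle$, this gives
\[
|\langle\mathcal D(v)-\mathcal D(w),z\rangle|+|\langle\widehat{\mathcal D}(v)-\widehat{\mathcal D}(w),z\rangle|\le C_0|v-w|_1|z|_1,\qquad C_0=C_0(\mathbf b).
\]
For $\mu/h\ge2C_0$ each time step is strongly monotone, so $Y(U)$ and $P(U)$ are well defined. Let $w,z,\zeta$ be the differences of two controls and of their states and co--states. Let $\tn{\cdot}^2$ be $k$ times the sum over $n$ of the squared $L^2$ norms, or of the squared Euclidean norms for controls. Testing the two difference equations with $z^n$ and $\zeta^{n-1}$ gives, with an absolute constant $C$,
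\[
\tn z\le CT\tn w,\quad \tn\zeta\le CT\tn z,\quad k\mu\sum_n|z^n|_1^2\le CT\tn w^2,\quad k\mu\sum_n|\zeta^{n-1}|_1^2\le CT\tn z^2.
\]
Now test them with $\zeta^{n-1}$ and $z^n$ instead, sum over $n$ and subtract. The linear terms on the left cancel, and
\[
k\sum_nw^n\cdot B^*\zeta^{n-1}\ge\tn z^2-CC_0T\frac h\mu\tn w\,\tn z\ge-\Big(\frac{CC_0Th}{2\mu}\Big)^2\tn w^2\ge-\frac\lambda2\tn w^2.
\]
In the norm $\tn\cdot$, the map $U\mapsto\lambda U+B^*P(U)$ is therefore strongly monotone with constant $\lambda/2$ and Lipschitz with constant $\Lambda_0=\lambda+CT^2$. For $s=\lambda/(2\Lambda_0^2)$ the iteration contracts by the factor $(1-\lambda^2/(4\Lambda_0^2))^{1/2}$. Its fixed points are the solutions of \eqref{ct}.
\end{proof}

\section{Conclusions}
For the schemes and parameter ranges (L) and (C), limiting the state and the co--state separately turns a strictly convex control problem into a PPAD--complete one, which can have exponentially many solutions. In the lumped case the cause is the combination of the maximum principle with second order accuracy, so no other limiter satisfying Assumption \ref{ass} removes the difficulty. For lumped AFC it disappears once the mesh resolves the diffusion. It remains open whether hardness persists for distributed control, or for limiters such as minmod that are not differentiable at linear functions.

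\end{document}
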